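# Limits of transient amplification in Gaussian recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable recurrent network can strongly amplify selected inputs before its activity decays, and such transients have been proposed as a neural code. Random networks amplify some inputs when they are close to instability, but how much can be gained by tuning them has remained unclear. Here we determine this limit for linear networks of $N$ units with independent real Gaussian connections, with probability tending to one as $N\to\infty$. For a deterministic coupling strength $g$ with $\sqrt{\log N/N}\ll1-g\ll1$, we show that the maximum amplification is asymptotic to $(1-g^2)^{-1/2}$. We then prove that network size cuts off this divergence. The largest amplification over all inputs, all times and all coupling strengths that keep the given network stable is $N^{1/4+o(1)}$. Finally, for gains $1\ll A\le N^{1/4-\varepsilon}$, the best stable coupling and readout time provide $(c_*+o(1))N/A^3$ orthogonal channels of gain $A$, where $c_*\approx0.058$ is an explicit constant.

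## Significance statement

Strong transient responses can come from structured connections, or from random connections tuned close to instability. We show that the second mechanism has a limit in large linear Gaussian networks. However finely the overall coupling is tuned, amplification grows only as roughly the fourth root of the number of neurons. We also calculate how many stimuli can be amplified by a given large factor.

## Introduction

Non-normal connectivity allows a stable network to amplify its inputs transiently (Murphy and Miller, 2009; Hennequin et al., 2012). Bondanelli and Ostojic (2018) described the resulting code through the singular values of the propagator. They showed that Gaussian networks amplify some inputs when $1/\sqrt2<g<1$, and gave a lower bound on the number of such inputs that approaches about $0.09N$. That count includes arbitrarily weak amplification. They left the singular values, and hence the attainable gain, as an open problem. They then built low-rank networks with gain about $\Delta/e$ and estimated capacity $N/\Delta^2$, where $\Delta$ is the strength of each stored pattern. Could a finely tuned Gaussian network do as well?

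Most results on the Gaussian propagator concern averages over directions. The response to a typical input is well understood (Chalker and Mehlig, 1998; Erdős et al., 2018), as is the Frobenius norm of large powers of a complex Gaussian matrix (Seleznova and Dörnemann, 2026). Wang and Dai (2026) give a mean-field equation for the singular values at fixed time. Norms of powers are known when $N\to\infty$ is taken first (Oravecz, 2001; Kemp and Speicher, 2007).

The closest work is that of Feng (2026), who finds the limiting spectrum of the stationary covariance, for bounded entries and a distance to instability of at least $N^{-1/2+\varepsilon}$. That paper also computes long-time trace moments of fixed order and bounds the propagator norm at $N=\infty$. Fixed-order moments do not give the sharp size of the largest singular value in a finite network, and that range stops short of the stability threshold.

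Here we control the largest singular value at all times, up to the threshold itself. We first obtain the amplification close to instability, then the ceiling imposed by network size, and finally the capacity at a prescribed gain.

## Results

We consider the network $\dot{\mathbf r}=-\mathbf r+gG\mathbf r$, where the entries of the $N\times N$ matrix $G$ are independent real Gaussians of mean zero and variance $1/N$. Its propagator and maximum amplification are

$$P_t=e^{t(gG-I)},\qquad M(g)=\sup_{t\ge0}\|P_t\|.$$

Let $\alpha$ be the largest real part of an eigenvalue of $G$. We call $g$ *stable* if $0<g\le1/\alpha$, which includes the marginal case. We write

$$\ell=\sqrt{\log N/N},$$

and recall that $\alpha-1\sim\ell/\sqrt8$ (Cipolloni et al., 2022). "With high probability" means with probability tending to one as $N\to\infty$, and $a\ll b$ means $a/b\to0$. All proofs are in *Methods*.

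### Amplification close to instability

**Theorem 1.** *If $g=g_N$ is deterministic and $\ell\ll1-g\ll1$, then $\sqrt{1-g^2}\,M(g)\to1$ in probability.*

The best input grows as $\sqrt{et}$ until the decay $e^{-(1-g)t}$ takes over, at $t\approx1/(2(1-g))$. The main step is a bound on all powers of $G$ at once. With high probability,

$$\|G^n\|\le\sqrt{e(n+1)}\;e^{6n\ell}\qquad\text{for all }n\ge0.\tag{1}$$

### A ceiling set by network size

The coupling could also be adjusted to the particular matrix, so that the slowest mode does not decay at all. Even this gives only limited amplification.

**Theorem 2.** *For every fixed $\varepsilon>0$, with high probability,*

$$\Big(\frac{N}{\log N}\Big)^{1/4}\le\max_{0<g\le1/\alpha}M(g)\le N^{1/4+\varepsilon}.$$

The exponent agrees with the typical condition number of a single eigenvalue at the spectral edge (Fyodorov, 2018). However, about $N^{1/4}$ eigenvalues contribute at times of order $\sqrt N$, so adding their typical contributions would give $N^{1/2}$. Nearly coincident eigenvalues also have much larger condition numbers. We therefore group the eigenvalues into small clusters. Each cluster contributes at most $N^{1/4+o(1)}$, and distant clusters act on almost orthogonal inputs and outputs.

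### Capacity at a prescribed gain

The number of singular values of $P_t$ that are at least $A$ is the number of orthogonal inputs that can be mapped to orthogonal readouts with gain at least $A$. We define the capacity as

$$\mathcal N(A)=\max_{0<g\le1/\alpha}\ \max_{t\ge0}\ \#\{i:\sigma_i(P_t)\ge A\}.$$

It is determined by the function

$$H(y)=\frac{2}{3\pi^2}\int_0^\pi\big(\psi(\theta)-\log y\big)_+^{3/2}d\theta,\qquad\psi(\theta)=\theta\cot\theta+\log\frac{\sin\theta}{\theta},\tag{2}$$

which is continuous for $y>0$ and positive exactly when $y<e$.

**Theorem 3.** *Fix $\varepsilon>0$. If $A=A_N$ is deterministic and $1\ll A\le N^{1/4-\varepsilon}$, then*

$$\frac{A^3}{N}\,\mathcal N(A)\to c_*=\max_{y>0}y^{3/2}H(y)\qquad\text{in probability.}$$

Numerically $c_*\approx0.058$, and the optimal readout time is about $1.36A^2$.

## Discussion

These results quantify the advantage of structured connectivity. At large gain $A$, the low-rank estimate of Bondanelli and Ostojic (2018) is about $N/(eA)^2$ channels. In the range of Theorem 3, the best Gaussian network has fewer by a factor of order $A$, and its optimal readout time grows as $A^2$. A unit-rank network reaches any gain with two units, whereas a Gaussian network needs $A^{4-o(1)}$ units.

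Our proofs use linear dynamics and Gaussian entries. They do not determine the factor $N^{o(1)}$ in Theorem 2, or the capacity at a fixed gain.

## Methods

### The network model

Write $Q_s=e^{s(G-I)}$, which is the average of $G^n$ over a Poisson variable $n$ of mean $s$. Then

$$P_t=e^{-\kappa s}Q_s,\qquad s=gt,\qquad\kappa=1/g-1,\tag{3}$$

and stability means $\kappa\ge\alpha-1$. Constants $C$ may depend on fixed moment orders, and $N$ is large. We use four known results.

**(F1)** For a fixed word $w$ in $G$ and $G^T$, $N^{-1}\mathbb E\operatorname{Tr}w$ tends to the number $\varphi(w)$ of noncrossing pairings of its letters that match each $G$ with a $G^T$. For $w=(G^n(G^T)^n)^p$, this number is $F_p(n)=\frac1{p!}\prod_{j=2}^p(np+j)$ (Oravecz, 2001; Kemp et al., 2011).

**(F2)** In probability, $(\alpha-1)/\ell\to8^{-1/2}=0.353\ldots$ (Cipolloni et al., 2022), and the largest real eigenvalue is $1+O(N^{-1/2})$ (Rider and Sinclair, 2014).

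**(F3)** Condition on the spectrum, and choose any order of the real eigenvalues and conjugate pairs. Then $G$ is orthogonally similar to $\Lambda+T$, where $\Lambda$ is block diagonal in that order. The matrix $T$ is strictly block upper triangular, with independent centered Gaussian entries of variance $1/N$. The block of a pair $\lambda,\bar\lambda$ is unitarily similar to $\left(\begin{smallmatrix}\lambda&\delta\\0&\bar\lambda\end{smallmatrix}\right)$. The variables $\delta\ge0$ are independent of each other and of $T$, with densities proportional to $\delta e^{-N\delta^2/2}(\delta^2+4(\operatorname{Im}\lambda)^2)^{-1/2}$ (Edelman, 1997). In particular, $\mathbb P(\sqrt N\delta>x)\le e^{-x^2/2}$.

**(F4)** The $k$-point correlation function of the eigenvalues of $\sqrt NG$ in the open upper half-plane is $|\operatorname{Pf}[\mathcal K(\xi_a,\xi_b)]|$. Here $(\xi_a)=(\zeta_1,\bar\zeta_1,\dots,\zeta_k,\bar\zeta_k)$ and

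$$\mathcal K(\xi,\xi')=\frac{\xi-\xi'}{\sqrt{2\pi}}\,v(\xi)v(\xi')\sum_{j=0}^{N-2}\frac{(\xi\xi')^j}{j!},\qquad v(\xi)^2=e^{-\operatorname{Re}(\xi^2)}\operatorname{erfc}(\sqrt2|\operatorname{Im}\xi|)$$

(Forrester and Nagao, 2007; Sommers and Wieczorek, 2008).

### Traces of long words

Consider a word

$$w=G^{n_1}(G^T)^{n_2}\cdots G^{n_{2p-1}}(G^T)^{n_{2p}},\qquad n_i\ge0,\tag{4}$$

of length $L=\sum n_i$. Hölder's inequality for traces, (F1) and the concavity of $\log F_p$ give

$$\varphi(w)\le\prod_iF_p(n_i)^{1/2p}\le F_p(L/2p)\le B_p(L):=\frac{(L/2+p)^{p-1}}{p!}.\tag{5}$$

We now bound the corrections at finite $N$. In a product of traces with $L$ letters, each letter is an entry of $G$ and has a row end and a column end. The traces identify the $2L$ ends in pairs, which we call *corners*. The corners form a perfect matching $\beta$, and every perfect matching of the ends describes some product of traces.

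A corner is a *turn* if it joins two ends of the same kind. A single trace with at most $2p$ turns is the trace of a word (4). We call a matching *balanced* if it describes a single trace with equally many letters $G$ and $G^T$.

Wick's formula sums over pairings $\pi$ of the letters. Each pair links its two row ends and its two column ends. Let $\Gamma(\beta,\pi)$ be the graph whose vertices are the cycles formed by corners and links, and whose edges are the pairs of letters. Its half-edges are the links.

A graph with $V$ vertices contributes $N^{V-L/2}$. If it is connected and has $\gamma$ independent cycles, this equals $N^{1-\gamma}$. The expectation of one trace and the covariance of two traces are both sums over connected graphs. For one trace, the trees contribute $N\varphi(w)$.

For another matching $\beta'$, let $d(\beta')$ be $L$ minus the number of cycles of $\beta\cup\beta'$. The standard count of matchings by cycles, equivalent to the formula for chi-square moments, is

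$$\sum_{\beta'}x^{d(\beta')}=\prod_{j<L}(1+2jx).\tag{6}$$

**Lemma 1.** *If $\beta$ has at most $2p$ turns, with $p\ge1$, then the connected graphs that are not trees contribute at most*

$$NB_p(L)\sum_{\beta'\ne\beta\text{ balanced}}N^{-d(\beta')}.$$

*Proof.* We split vertices until a tree remains, in the spirit of Chapuy (2011), while controlling the number of turns.

A *switch* re-pairs the four ends of two corners. It changes $d$ by at most one and preserves the parity of the number of turns. Given two corners of one vertex, one of the two switches splits that vertex in two.

Take a cycle of the graph and a vertex on it, through which the cycle passes by half-edges $h\ne h'$. A split that separates $h$ from $h'$ keeps the graph connected and lowers $\gamma$ by one. We choose it as follows.

1. If some vertex of the cycle has a turn, cut at that turn and at a second corner chosen to separate $h$ from $h'$. By parity, the number of turns does not increase.
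2. Otherwise row and column half-edges alternate around every vertex of the cycle. If one of these vertices has degree at least four, split off $h$ together with an adjacent half-edge other than $h'$. No turn is created.
3. Otherwise all vertices of the cycle have degree two. The cycle is then the whole graph and there are no turns. A split creates two.

After $\gamma\ge1$ switches we reach a matching $\beta'\ne\beta$ with at most $2p$ turns and $d(\beta')\le\gamma$, for which $\Gamma(\beta',\pi)$ is a tree.

Each trace of $\beta'$ is a closed walk in this tree, so it uses both letters of every edge it visits. By connectedness there is only one trace, and by (F1) it is balanced. Finally, (5) shows that each such $\beta'$ forms a tree with at most $B_p(L)$ pairings $\pi$. ∎

Adding the trees and using (6), we obtain for all $N$, $p$ and $L$

$$\mathbb E\operatorname{Tr}w\le NB_p(L)\,e^{L^2/N}.\tag{7}$$

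### Norm of the propagator

Since $B_p(2np)\le(e(n+1))^p$, Eq. (7) and Markov's inequality show that

$$\|G^n\|\le\sqrt{e(n+1)}\,\exp\Big(\frac{\log N}{p}+\frac{2n^2p}{N}\Big)$$

with probability at least $1-1/N$. For $1\le n\le N\ell$, choose $p=\lceil N\ell/n\rceil$. The exponent is then at most $5n\ell$, and all these bounds hold together with probability at least $1-\ell$.

For $m=\lfloor N\ell\rfloor$ they imply $\|G^m\|\le e^{6m\ell}$. Dividing any larger $n$ by $m$ with remainder proves (1).

On this event, all eigenvalues satisfy $|\lambda|\le1+7\ell$. Averaging (1) over the Poisson law and using Jensen's inequality gives $\|Q_s\|\le e^{s'-s}\sqrt{e(1+s')}$ with $s'=se^{6\ell}$. Hence

$$\|Q_s\|\le\sqrt{e(1+s)}\;e^{10s\ell}\qquad\text{for all }s\ge0.\tag{8}$$

The version of (8) at $N=\infty$ is in Feng (2026, Lemma 2.7). Similarly, $dQ_s/ds$ is the Poisson average of $(n/s-1)G^n$, so Cauchy–Schwarz gives

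$$\|dQ_s/ds\|\le C\qquad\text{for }1\le s\le1/\ell.\tag{9}$$

### Singular values of the propagator

Let $Z_p(s)=\operatorname{Tr}(Q_sQ_s^T)^p$. This is the average of $\operatorname{Tr}w$ over words (4) whose exponents are independent Poisson variables of mean $s$. Let $\bar\varphi_p(s)$ be the same average of $\varphi(w)$.

**Lemma 2.** *For fixed $p$ and $1\le s\le\sqrt N$,*

$$|\mathbb EZ_p(s)-N\bar\varphi_p(s)|\le Cs^{p+1/2},\qquad\operatorname{Var}Z_p(s)\le Cs^{2p+1/2}.$$

*Proof.* We apply Lemma 1 to one word, with parameter $p'=p$, or to two words, with parameter $p'=2p$. Condition on the lengths of the words, and label each end as the left or right end of its letter. The matching $\beta$ is now fixed, and the exponents only decide which letters are transposed.

Fix a matching $\beta'$ that forms a single trace, orient it, and put $d=d(\beta')$. Let $e_i=\pm1$ record the direction in which it traverses letter $i$ of the longest original word. This sign changes only at corners of $\beta$ absent from $\beta'$, and there are at most $2d$ of those. The partial sums of the $e_i$ therefore take each value at most $2d+1\le3^d$ times.

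Let $n_1,n_2$ be the first two exponents of that word. Given $n_1+n_2$ and all other exponents, balance of $\beta'$ prescribes $\sum_{i\le n_1}e_i$, while $n_1$ is a symmetric binomial variable. So balance has probability at most $C3^d(1+n_1+n_2)^{-1/2}$. The sum $n_1+n_2$ is itself binomial, with at least $L/2$ trials and success probability $1/p$. Averaging over it gives the bound $C3^dL^{-1/2}$.

Put $\omega_L=\prod_{j<L}(1+6j/N)$. By (6),

$$\sum_{\beta'\neq\beta}(3/N)^{d(\beta')}=\omega_L-1\le3L^2\omega_L/N.$$

Both quantities in the lemma are thus at most $C\,\mathbb E[L^{p'+1/2}\omega_L]$, where $L$ is Poisson with mean $\mu=2p's$. The identity $\sum_L\omega_L\mu^L/L!=(1-6\mu/N)^{-N/6}$ and its derivatives give $\mathbb E[L^k\omega_L]\le Cs^k$ for integers $k\ge0$. Hölder's inequality extends this to half-integers. ∎

We evaluate $\bar\varphi_p$ by the insertion and Poisson argument of Kemp et al. (2011) and Feng (2026, Lemma 2.8). Balance of $w$ is the equality of two independent Poisson variables of mean $ps$, which has probability asymptotic to $(4\pi ps)^{-1/2}$. By (5), words with some $|n_i-s|>s^{2/3}$ contribute negligibly.

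Inserting $GG^T$ at a turn from $G$ to $G^T$, or $G^TG$ at a turn of the other type, cannot decrease $\varphi$, because the new letters can be paired together. Each remaining balanced word therefore satisfies $F_p(n_-)\le\varphi(w)\le F_p(n_+)$ with $n_\pm=s+O(s^{2/3})$. Together with Lemma 2, this gives for $1\ll s\ll\sqrt N$

$$\frac{Z_p(s)}{Ns^{p-3/2}}\to\frac{p^{p-1}}{p!\sqrt{4\pi p}}\qquad\text{in probability.}\tag{10}$$

To identify these moments, integrate $e^{pz}z^{-p-1}/(2\pi i)$ along the contour $z=\theta\cot\theta+i\theta$, $|\theta|<\pi$. On it $e^z/z=e^{\psi(\theta)}$, and we obtain the classical identity

$$\frac1\pi\int_0^\pi e^{p\psi(\theta)}d\theta=\frac{p^p}{p!}.$$

Let $\nu$ be the image of $\pi^{-2}\sqrt u\,du\,d\theta$ on $(0,\infty)\times(0,\pi)$ under $y=e^{\psi(\theta)-u}$. Its $p$-th moment is the right side of (10), and its tail is $H$. The finite measure $y\,\nu(dy)$ has compact support and no atoms. The method of moments therefore gives, for $1\ll s\ll\sqrt N$ and locally uniformly in $y>0$,

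$$\frac{s^{3/2}}{N}\,\#\{i:\sigma_i(Q_s)^2\ge ys\}\to H(y)\qquad\text{in probability.}\tag{11}$$

In particular, $\|Q_s\|^2\ge(e-o(1))s$ with high probability.

### Maximum amplification close to instability

*Proof of Theorem 1.* Here $\ell\ll\kappa\ll1$ and $2\kappa\sim1-g^2$. By (3) and (8),

$$M(g)^2\le\sup_{s\ge0}\,e(1+s)e^{-2(\kappa-10\ell)s}=\frac{1+o(1)}{2\kappa}.$$

Eq. (11) at $s=1/(2\kappa)$ gives the matching lower bound. ∎

### The resolvent given the spectrum

At marginal stability, (8) is too weak for long times. For those times we condition on the eigenvalues and study $R(z)=(z-G)^{-1}$. Set

$$\rho=\ell\log^2N,\qquad u_\lambda(z)=\frac1{N|z-\lambda|^2}.$$

With high probability the spectrum has the following properties.

- **(S1)** All eigenvalues satisfy $|\lambda|\le1+7\ell$, and $0.35\ell\le\alpha-1\le0.36\ell$.
- **(S2)** Every disc of radius $\ell$ contains at most $C\log N$ eigenvalues.
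- **(S3)** For $|z|\le3$, the sum $\sum_{|\lambda-z|\ge\ell}u_\lambda(z)$ is at most $\log N+C$. If also $\operatorname{Re}z\ge1-2\rho$, it is at most $\frac12\log N+C\log\log N$.
- **(S4)** Eigenvalues with real part at least $1+0.3\ell$ are at distance at least $\ell$ from each other.

Property (S1) follows from (1) and (F2). The others are proved in Appendices A and B. We now fix such a spectrum and write $\mathbb E'$ for the conditional expectation.

**Lemma 3.** *For each fixed integer $q\ge1$ and each $z$ outside the spectrum,*

$$\mathbb E'\|R(z)\|^{2q}\le N^q\prod_\lambda(1+u_\lambda)^q\,\exp\Big(C\sum_\lambda\min(u_\lambda,1)^2\Big).$$

*Proof.* We use the Schur recursion of Chalker and Mehlig (1998) and Bourgade and Dubach (2020). Let $b$ be an independent Gaussian row vector with entries of variance $1/N$, and let $r=b(z-\Lambda-T)^{-1}$. The average of $\|r\|^2$ over $b$ is $\|R\|_F^2/N$, where $\|\cdot\|_F$ is the Frobenius norm. By Jensen's inequality, it suffices to bound $\mathbb E'(1+\|r\|^2)^q$.

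The blocks of $r$ satisfy

$$r_k=\Big(b_k+\sum_{j<k}r_jT_{jk}\Big)(z-\Lambda_k)^{-1}.$$

Put $S_k=1+\sum_{j\le k}\|r_j\|^2$ and write $S_k=S_{k-1}(1+X_k)$. Given $\Lambda$ and the earlier columns, the coordinates of the bracket are independent centered Gaussians with mean square modulus $S_{k-1}/N$. Thus $X_k$ is a nonnegative Gaussian quadratic form with mean $a=\|(z-\Lambda_k)^{-1}\|_F^2/N$, and its $j$-th moment is at most $(2j-1)!!\,a^j$. The conditional mean of $(1+X_k)^q$ is therefore at most

$$(1+a)^q\big(1+C\min(a,1)^2\big).$$

For a real eigenvalue, $a=u_\lambda$. For a conjugate pair, $a=u_\lambda+u_{\bar\lambda}+N\delta^2u_\lambda u_{\bar\lambda}$. With $m=\min(u_\lambda+u_{\bar\lambda},1)$, this gives

$$1+a\le(1+u_\lambda)(1+u_{\bar\lambda})(1+N\delta^2m^2),\qquad\min(a,1)\le(1+N\delta^2)m.$$

The moments of $N\delta^2$ are bounded. After averaging over $\delta$, the pair contributes at most $(1+u_\lambda)^q(1+u_{\bar\lambda})^q(1+Cm^2)$. Multiplying over the blocks proves the lemma. ∎

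Call a point $z$ with $|z|\le3$ *good* if

$$\sum_{|\lambda-z|<\ell}\log(1+u_\lambda(z))\le C\sqrt{\log N},$$

for a suitably large fixed $C$. By (S2), points at distance at least $\ell/100$ from the spectrum are good, and $\sum_{|\lambda-z|\ge\ell}u_\lambda^2\le C$ for every $z$. At good points, Lemma 3 and (S3) give uniformly

$$\big(\mathbb E'\|R(z)\|^{2q}\big)^{1/2q}\le\begin{cases}N^{3/4+o(1)}&\text{if }\operatorname{Re}z\ge1-2\rho,\\N^{1+o(1)}&\text{otherwise.}\end{cases}\tag{12}$$

### Decomposition of the propagator at long times

**Cells with good boundaries.** For each point $\zeta$ of the square grid of mesh $\ell$ in $|\zeta|\le2$, consider

$$\sum_{|\lambda-\zeta|\le3\ell}\log\Big(1+\frac1{N(r-|\lambda-\zeta|)^2}\Big).$$

By (S2), its average over $r\in[\ell,2\ell]$ is at most $C\log N/(\ell\sqrt N)=C\sqrt{\log N}$. So some circle centered at $\zeta$, with radius in this range, consists of good points. The resulting discs cover the spectrum.

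We form two kinds of cells.

- Around each eigenvalue with real part at least $1+0.32\ell$, take the disc of radius $\ell/100$. By (S4), it contains no other eigenvalue and its boundary is good.
- List the grid discs in any order. From each, remove the earlier grid discs, the small discs just defined, and the half-plane $\operatorname{Re}z\ge1+0.34\ell$.

Points of the line $\operatorname{Re}z=1+0.34\ell$ outside the small discs are at distance at least $\ell/100$ from the spectrum. Every cell thus has a good boundary of length $O(\ell)$, and diameter at most $4\ell$. The cells depend only on the spectrum, and they partition it.

We discard cells without eigenvalues, leaving at most $N$. Those meeting $\operatorname{Re}z\ge1-\rho$ are *edge cells*. By (S1) and (S2), they contain $O(N\rho^{3/2})\le N^{1/4+o(1)}$ eigenvalues in total.

**Contribution of one cell.** Let $\Pi_c$ be the spectral projector of cell $c$, and let $I_c=\oint_{\partial c}\|R(z)\|\,|dz|$. Then

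$$\|e^{s(G-\alpha)}\Pi_c\|\le I_c\qquad\text{for all }s\ge0.$$

For a small disc, this holds because $e^{s(G-\alpha)}\Pi_c=e^{s(\lambda-\alpha)}\Pi_c$. For the other cells it follows from Cauchy's formula, since their boundaries lie in $\operatorname{Re}z\le\alpha$. For cells that are not edge cells, Cauchy's formula gives an extra factor $e^{-s\rho}$.

Apply Minkowski's inequality and (12) to $I_c$, then Markov's inequality with a large fixed $q$. A union bound shows that, with high probability, $I_c\le N^{1/4+\varepsilon/2}$ for all edge cells and $I_c\le N$ for all other cells. Since $\rho/\ell=\log^2N$, we have in operator norm

$$e^{s(G-\alpha)}=\sum_{c\text{ edge}}e^{s(G-\alpha)}\Pi_c+o(1),\qquad\text{uniformly for }s\ge1/\ell.\tag{13}$$

**Angles between cells.** Let the columns of $V_c$ and $W_c$ be orthonormal bases of the ranges of $\Pi_c$ and $\Pi_c^*$. Choose an eigenvalue $\lambda_c$ in each cell. We claim that with high probability, for all $c\ne c'$,

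$$\|V_c^*V_{c'}\|,\ \|W_c^*W_{c'}\|\le\frac{6\rho}{|\lambda_c-\lambda_{c'}|}.\tag{14}$$

Let $\mathcal S$ be the invariant subspace belonging to the eigenvalues in $c$ and $c'$ and their conjugates. Its dimension is $O(\log N)$. Placing these eigenvalues first in (F3) shows that $\|G|_{\mathcal S}\|_F^2-\sum|\lambda|^2$ is a sum of $O(\log^2N)$ squares of entries of $T$ and of variables $\delta$. Each square is at most $\log^2N/N$, except with probability smaller than any power of $N$. So the sum is at most $\rho^2$ for all pairs of cells at once.

Take a complex Schur form $G|_{\mathcal S}=D+E$, with $D$ diagonal. Its strictly triangular part satisfies $\|E\|\le\rho$, and the same holds for every ordering of the eigenvalues. The ordering that puts $c$ first shows that $\|(G-\lambda_c)x\|\le4\ell+\rho$ for unit vectors $x$ in the range of $\Pi_c$. Hence $\|(D-\lambda_c)x\|\le3\rho$. Likewise, $\|(D-\lambda_{c'})x'\|\le3\rho$ for unit vectors $x'$ in the range of $\Pi_{c'}$. Since $D$ is normal,

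$$|\lambda_c-\lambda_{c'}|\,|x^*x'|=|x^*(D-\lambda_c)x'-x^*(D-\lambda_{c'})x'|\le6\rho.$$

This proves the first bound in (14). The second follows by applying the argument to $G^T$, which has the same conditional law, and to the conjugate cells.

### Maximum amplification at the stability threshold

*Proof of Theorem 2.* By (3), the maximum over stable $g$ equals $\sup_s\|e^{s(G-\alpha)}\|$. At $s=1/\ell$, Eq. (11) and (S1) give

$$\|e^{s(G-\alpha)}\|\ge e^{-0.36}\sqrt{(e-o(1))/\ell}\ge\ell^{-1/2},$$

which is the lower bound.

For $s\le1/\ell$, the upper bound follows from (8). For $s\ge1/\ell$, write each term of (13) as $V_cY_cW_c^*$, where $\|Y_c\|\le N^{1/4+\varepsilon/2}$. Their sum is $V\operatorname{diag}(Y_c)W^*$, where $V$ and $W$ collect the blocks $V_c$ and $W_c$ of the edge cells.

The edge cells lie in a vertical strip of width $O(\rho)$. Each section of this strip of height $\rho$ meets $O(\log^4N)$ cells. Summing the harmonic series in (14) gives

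$$\|V\|^2\le\max_c\sum_{c'}\|V_c^*V_{c'}\|\le C\log^5N,$$

and the same bound holds for $W$. Therefore $\|e^{s(G-\alpha)}\|\le CN^{1/4+\varepsilon/2}\log^5N\le N^{1/4+\varepsilon}$. ∎

### Number of amplified inputs

*Proof of Theorem 3.* Let $y_*$ maximize $y^{3/2}H(y)$. Take $g=1/\alpha$ and $s=A^2/y_*$. Then $\kappa s\to0$, and (11) gives $(c_*+o(1))N/A^3$ singular values of size at least $A$.

For the upper bound, every stable $g$ has $\kappa\ge\alpha-1>0$, so $\sigma_i(P_t)\le\sigma_i(Q_s)$. Fix a large constant $K$, and take a grid of spacing $A/\log A$ in $[A^2/4,1/\ell]$. By (9), moving $s$ to the nearest grid point changes every singular value of $Q_s$ by $o(A)$. There are four ranges.

1. If $s\le A^2/4$, then (8) gives $\|Q_s\|<A$.

2. The range $A^2/4\le s\le KA^2$ contains $O(A\log A)$ grid points. By Lemma 2, any fixed error in (10) has probability $O(A^7/N^2)$ at each of them. Since $A^8\log A\ll N^2$, Eqs. (10) and (11) hold uniformly on this grid. With $y=A^2/s$, the count is at most $(y^{3/2}H(y)+o(1))N/A^3$.

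3. If $KA^2\le s\le1/\ell$, then $\mathbb EZ_1(s)\le CN/(A\sqrt K)$. By Lemma 2, the probability that $Z_1$ exceeds twice this bound at some grid point is $O(\ell^{-7/2}A\log A/N^2)=o(1)$. At most $4Z_1/A^2$ singular values exceed $A/2$, so the count is at most $CN/(A^3\sqrt K)$.

4. If $s\ge1/\ell$, then (13) puts $P_t$ within $o(1)$ of a matrix of rank at most $N^{1/4+o(1)}$. This rank is $o(N/A^3)$.

Choosing $K$ so that $C/\sqrt K<c_*$ completes the proof. ∎

## Supplementary information

### Appendix A

We prove (S2) and (S3) through the logarithmic potential, as in proofs of the local circular law (Bourgade et al., 2014). Gaussian integrals give the logarithmic precision needed here.

The potential of the uniform law on the unit disc is $U(z)=\log|z|$ for $|z|\ge1$, and $U(z)=(|z|^2-1)/2$ otherwise. For $|z|\le5$, put $Y=z-G$ and $\Phi(z)=\log|\det Y|-NU(z)$. We first show that

$$\mathbb P(|\Phi(z)|>u)\le CN^3e^{-u/4}\qquad(u>0).\tag{15}$$

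Distinct principal minors of $G$ are orthogonal in $L^2$, so

$$\mathbb E|\det Y|^2=\frac{N!}{N^N}\sum_{j=0}^N\frac{(N|z|^2)^j}{j!}\le CNe^{2NU(z)}.$$

This gives the upper tail. For the lower tail, use

$$\det(Y^*Y+\eta^2)^{-1}=(N/\pi)^N\int_{\mathbb C^N}e^{-N\|Y\phi\|^2-N\eta^2\|\phi\|^2}d\phi.$$

Let $X=[\operatorname{Re}\phi,\operatorname{Im}\phi]$, and let $x_1\ge x_2$ be the eigenvalues of $S=2X^TX$. Multiplication by $z$ acts as $X\mapsto|z|XO$ for a rotation $O$. Integrating over the rows of $G$ gives

$$\mathbb Ee^{-N\|Y\phi\|^2}=\det(I+S)^{-N/2}\exp\Big(-\frac{N|z|^2}{2}\operatorname{Tr}\big[(I+S)^{-1}O^TSO\big]\Big).$$

By the trace rearrangement inequality, the trace is at least $y_1+y_2$, where $y_i=x_i/(1+x_i)$. By the real Wishart formula, the image of $(N/\pi)^Nd\phi$ has density

$$\frac{N^N}{4(N-2)!}(x_1-x_2)(x_1x_2)^{(N-3)/2}.$$

With $f(y)=ye^{1-|z|^2y}$, it follows that

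$$\mathbb E\det(Y^*Y+\eta^2)^{-1}\le N^2\iint|x_1-x_2|\prod_{i=1}^2x_i^{-3/2}f(y_i)^{N/2}e^{-N\eta^2x_i/2}\,dx_i.$$

Now $f\le e^{-2U(z)}$ on $[0,1]$, and $f(y_i)\le ex_i$. So $x_i^{-3/2}f(y_i)^{N/2}\le Ce^{-NU(z)}$, and the expectation is at most $C\eta^{-6}e^{-2NU(z)}$.

It remains to remove $\eta$. The least singular value of $Y$ is at least $N^{-1/2}$ times the smallest distance from a row to the span of the others. A unit normal to that span has real or imaginary part of norm at least $2^{-1/2}$. Each distance is therefore below $x$ with probability at most $C\sqrt Nx$, and $\mathbb P(\sigma_N(Y)\le x)\le CN^2x$.

When $\sigma_N(Y)\ge\eta\sqrt N$, we have $\det(Y^*Y+\eta^2)\le e|\det Y|^2$. Hence

$$\mathbb P(\Phi(z)<-u)\le CN^{5/2}\eta+C\eta^{-6}e^{-2u}.$$

Taking $\eta=e^{-u/4}$ proves (15).

For smooth $h$ supported in $|z|\le5$, Green's formula gives

$$\sum_\lambda h(\lambda)-\frac N\pi\int_{|z|\le1}h=\frac1{2\pi}\int\Phi\,\nabla^2h.$$

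By (15), $\mathbb Ee^{|\Phi(z)|/8}\le CN^3$. Jensen's and Markov's inequalities then bound the right side in absolute value by $C\|\nabla^2h\|_1\log N$, with probability at least $1-N^{-5}$.

Bump functions of radius $2\ell$, centered on a grid of mesh $N^{-2}$, give (S2). For (S3), take $h(\lambda)=1/(N(|\lambda-z|^2+\ell^2))$, cut off smoothly outside $|\lambda|\le4$, with $z$ on the same grid. Here $\|\nabla^2h\|_1\le C/\log N$. Moving $z$ off the grid costs $o(1)$. By (S2), replacing $h$ by $u_\lambda$ on $|\lambda-z|\ge\ell$ costs $O(1)$. Thus

$$\sum_{|\lambda-z|\ge\ell}u_\lambda(z)\le\frac1\pi\int_{|\lambda|\le1}\frac{d^2\lambda}{|\lambda-z|^2+\ell^2}+C.$$

Each of the two half-planes separated by $\operatorname{Re}\lambda=\operatorname{Re}z$ contributes at most $\log(1/\ell)+C$. If $\operatorname{Re}z\ge1-2\rho$, the right half-plane meets the disc in a strip of width at most $2\rho$, which contributes at most $\log(\rho/\ell)+C$. This proves (S3).

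### Appendix B

We prove (S4). By (F2), with high probability no real eigenvalue exceeds $1+0.3\ell$. Put $\tau=\sqrt{\log N}$. By (S1) and conjugation symmetry, it remains to consider the eigenvalues of $\sqrt NG$ in

$$\Omega=\{\operatorname{Re}\zeta\ge\sqrt N+0.3\tau,\quad|\zeta|\le\sqrt N+7\tau,\quad\operatorname{Im}\zeta>0\}.$$

This region has area $N^{1/4+o(1)}$. On it, the lower tail bound for the Poisson distribution gives

$$e^{-|\zeta|^2}\sum_{j\le N}\frac{|\zeta|^{2j}}{j!}\le\exp\Big(-\frac{(|\zeta|^2-N)^2}{2|\zeta|^2}\Big)\le N^{-0.18+o(1)}.$$

Also $v(\xi)^2\le Ce^{-|\xi|^2}/(1+|\operatorname{Im}\xi|)$. For points of $\Omega$ within distance $\tau$ of each other, Cauchy–Schwarz therefore bounds every entry of the Pfaffian in (F4) by $N^{-0.18+o(1)}$.

The expected number of such pairs of eigenvalues is at most $N^{0.25-0.36+o(1)}$, which tends to zero. The expected number of eigenvalues in $\Omega$ with $\operatorname{Im}\zeta\le\tau$ is at most $N^{-0.18+o(1)}$, which excludes close pairs in opposite half-planes. This proves (S4).

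## References

Bondanelli, G. and Ostojic, S. (2018). Coding with transient trajectories in recurrent neural networks. arXiv:1811.07592.

Bourgade, P. and Dubach, G. (2020). The distribution of overlaps between eigenvectors of Ginibre matrices. *Probab. Theory Related Fields* 177.

Bourgade, P., Yau, H.-T. and Yin, J. (2014). The local circular law II: the edge case. *Probab. Theory Related Fields* 159.

Chalker, J. T. and Mehlig, B. (1998). Eigenvector statistics in non-Hermitian random matrix ensembles. *Phys. Rev. Lett.* 81.

Chapuy, G. (2011). A new combinatorial identity for unicellular maps, via a direct bijective approach. *Adv. Appl. Math.* 47.

Cipolloni, G., Erdős, L., Schröder, D. and Xu, Y. (2022). Directional extremal statistics for Ginibre eigenvalues. *J. Math. Phys.* 63.

Edelman, A. (1997). The probability that a random real Gaussian matrix has k real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.* 60.

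Erdős, L., Krüger, T. and Renfrew, D. (2018). Power law decay for systems of randomly coupled differential equations. *SIAM J. Math. Anal.* 50.

Feng, P. (2026). Covariance spectra of random linear systems near instability. arXiv:2610.34920.

Forrester, P. J. and Nagao, T. (2007). Eigenvalue statistics of the real Ginibre ensemble. *Phys. Rev. Lett.* 99.

Fyodorov, Y. V. (2018). On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles. *Comm. Math. Phys.* 363.

Hennequin, G., Vogels, T. P. and Gerstner, W. (2012). Non-normal amplification in random balanced neuronal networks. *Phys. Rev. E* 86.

Kemp, T., Mahlburg, K., Rattan, A. and Smyth, C. (2011). Enumeration of non-crossing pairings on bit strings. *J. Combin. Theory Ser. A* 118.

Kemp, T. and Speicher, R. (2007). Strong Haagerup inequalities for free R-diagonal elements. *J. Funct. Anal.* 251.

Murphy, B. K. and Miller, K. D. (2009). Balanced amplification: a new mechanism of selective amplification of neural activity patterns. *Neuron* 61.

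Oravecz, F. (2001). On the powers of Voiculescu's circular element. *Studia Math.* 145.

Rider, B. and Sinclair, C. D. (2014). Extremal laws for the real Ginibre ensemble. *Ann. Appl. Probab.* 24.

Seleznova, M. and Dörnemann, N. (2026). Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces. arXiv:2611.41087.

Sommers, H.-J. and Wieczorek, W. (2008). General eigenvalue correlations for the real Ginibre ensemble. *J. Phys. A* 41.

Wang, H. A. and Dai, W. P. (2026). Full Lyapunov spectra of random neural networks, Part I: finite-time and asymptotic theory. arXiv:2610.14922.
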